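# Calls, batches and dimension in projection-free online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $Q$ sequential calls to a linear minimization oracle (LMO), the minimax regret of online convex optimization over $T$ rounds is known to be of order $\sqrt T+TQ^{-1/4}$ in high dimension. We ask how much adaptivity the upper bound needs, and how much dimension the lower bound needs. If the calls come in $N$ batches of $p$ simultaneous calls and the dimension is $n\gtrsim N$, we show that, up to logarithms, the minimax regret is
$$\sqrt T+T(pN)^{-1/4}+T\min\{N^{-1/4},\,n^{1/4}N^{-3/4}\}$$
for every batch size $p$. One simple algorithm is therefore optimal in calls and in batches at once. The lower bound holds for oblivious linear losses as soon as $n\gtrsim N^{3/2}$, whatever $p$. The same construction shows that Follow-the-Lazy-Leader is optimal over long horizons. It also shows that dimension $T^{5/4}\log T$ forces regret $T^{3/4}$ on smooth losses with one call per round.

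## 1 Introduction

In online convex optimization (OCO), a learner picks points $x_1,\dots,x_T$ in a compact convex set $K\subset\mathbb R^n$, called the body. After picking $x_t$ it sees a convex loss $f_t$. Its regret is
$$\mathrm{Reg}_T=\sum_{t\le T}f_t(x_t)-\min_{u\in K}\sum_{t\le T}f_t(u).$$
A *projection-free* learner accesses $K$ only through an LMO, which returns a minimizer of $\langle d,\cdot\rangle$ over $K$. Online Frank–Wolfe (OFW) has regret $O(T^{3/4})$ with one call per round (Hazan and Kale, 2012).

Weibel, Gaillard, Koolen and Taylor (2026) proved that the minimax regret with $m\le T$ calls per round is of order $T^{3/4}m^{-1/4}$, even for linear losses. In their algorithm, each call waits for the answer to the previous one. Their lower bound for general learners needs dimension $(mT)^{7/2}$.

This paper asks how far these two requirements can be relaxed. Can the calls, which are the expensive step, be made in parallel without making more of them? In which dimension does the lower bound start? The two questions are linked. In particular, the $m$ calls of a round can be simultaneous when $n\lesssim T^2/m$, and, up to a logarithm, only then.

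### 1.1 Related work

Sinha (2026) proved the $T^{3/4}m^{-1/4}$ lower bound for deterministic learners in dimension about $2mT$. Aggarwal (2026) treated a total budget of $Q$ sequential calls. We use two of his results.

- **(A1)** A deterministic learner that is given one feasible point has regret $O(\sqrt T+TQ^{-1/4})$ (his Theorem 4.1).
- **(A2)** For $Q<T^2$, every randomized learner has expected regret $\Omega(TQ^{-1/4})$ on some instance with nonsmooth convex losses in dimension $O(\sqrt Q\log 2Q)$ (his Proposition 4.7).

For losses of constant smoothness and $Q=T$, his lower bound is $T^{2/3}$. These works count calls and do not restrict their adaptivity.

For linear losses, Gaussian Follow-the-Perturbed-Leader (FTPL) has regret $O(n^{1/4}\sqrt T)$ (Abernethy et al., 2014). Its lazy version saves calls by coupling successive perturbations (Kalai and Vempala, 2005). Hazan and Minasyan (2020) extended FTPL to smooth losses.

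Batched oracles were introduced in offline optimization by Nemirovski (1994). Building on Gaussian smoothing (Duchi et al., 2012), Bubeck et al. (2019) minimize a Lipschitz convex function to accuracy $\alpha$ with $\tilde O(n^{1/3}\alpha^{-2/3})$ batches. Carmon et al. (2023) reduce the number of queries to $\tilde O(\alpha^{-2}+n^{1/3}\alpha^{-2/3})$. The same exponents appear here, with $\alpha$ the square of the average regret, and here they are optimal.

Our algorithm takes from these offline works the idea that a Gaussian query is informative about nearby points. It takes the use of an infeasible iterate from Garber and Kretzu (2022). Our instance takes the shrunken chain from Weibel et al. (2026) and the random frame from Woodworth and Srebro (2016). Its decoy is a set version of the wall function of Bubeck et al. (2019).

### 1.2 Setting

**Instance, oracle and learner.** An instance is fixed before the game. It consists of a body $K\ni0$ of diameter at most $1$, an exact LMO, and convex losses whose subgradients on $K$ have norm at most $1$. Other diameters and Lipschitz constants follow by scaling. We write $v(\theta)=\mathrm{LMO}(-\theta)$, a maximizer of $\langle\theta,\cdot\rangle$ over $K$.

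An *$(N,p)$-learner* submits at most $N$ batches, at times of its choice. A batch has at most $p$ queries, all chosen before any of them is answered. The learner may be randomized, and it sees the whole of $f_t$ after playing $x_t$. A learner with $m$ sequential calls per round is an $(mT,1)$-learner.

Plays must be *certified*, that is, feasible on every instance consistent with the observations. The convex hull of $0$ and the answers received is itself a consistent body. Certified plays therefore lie in this hull.

**Notation.** Put $Q=pN$ and $\tilde n=n/\log(2Q)$. Let $\mathcal R^{\rm cvx}$ and $\mathcal R^{\rm lin}$ be the minimax expected regrets of $(N,p)$-learners in dimension $n$, for convex and for linear losses. In statements, $c$ and $C$ are positive absolute constants.

### 1.3 Contributions

Define
$$\Psi(n)=\sqrt T+T(pN)^{-1/4}+T\min\{N^{-1/4},\,n^{1/4}N^{-3/4}\}.$$

**Theorem 1.1 (Minimax regret).** *Let $T,N,p\ge1$.*

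1. *If $\tilde n\ge CN$, then $c\Psi(\tilde n)\le\mathcal R^{\rm cvx}\le C\Psi(n)$.*
2. *If $\tilde n\ge CN^{3/2}$, then $c\Psi(\tilde n)\le\mathcal R^{\rm lin}\le C\Psi(n)$.*

The two sides differ by a factor $O(\log^{1/4}2Q)$. For one batch of $m\le T$ calls per round, the theorem gives the following rates, up to logarithms.

| Dimension | $T\le n\le T^2/m$ | $T^2/m\le n\le T^2$ | $n\ge T^2$ |
|---|---|---|---|
| $\mathcal R^{\rm cvx}$ | $T^{3/4}m^{-1/4}$ | $(nT)^{1/4}$ | $T^{3/4}$ |

Appendix D derives the theorem from the following results.

**Lower bound for linear losses (Section 2).** One family of instances gives both oracle terms of $\Psi$. Its dimension depends on the batch size only through a logarithm. For sequential calls it lowers the exponent $7/2$ to $3/2$, which is optimal for a bound valid at all horizons.

**Lower bound for smooth losses (Section 3).** With $T$ sequential calls and quadratic losses, the regret is $\Omega(T^{3/4})$ already in dimension $O(T^{5/4}\log T)$.

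**Upper bound for OFW with batches (Section 4).** For $Q\le T^2$ and $\sqrt Q\le n\le Q^2$, our algorithm attains the optimal rate $TQ^{-1/4}$ with its $Q$ calls grouped into $O((nQ)^{1/3})$ batches. For example, when $n=T$, the $T$ calls behind the $T^{3/4}$ rate fit into $T^{2/3}$ batches.

## 2 Lower bound for linear losses

**Theorem 2.1.** *If $\tilde n\ge CN$, there is a distribution over instances in $\mathbb R^n$ with linear losses on which every $(N,p)$-learner satisfies*
$$\mathbb E[\mathrm{Reg}_T]\ge cT\max\Big\{\min\big(N^{-1/4},\,\tilde n^{1/4}N^{-3/4}\big),\ \ p^{-1/4}\min\big(N^{-1/4},\,\sqrt{\tilde n}/N\big)\Big\}.$$

We describe the instance and outline the argument. The full proof is in Appendix A.

### 2.1 Design of the hard instance

Put $\delta^2=240/\tilde n$. The instance depends on powers of two $\ell\le B\le L\le120Q$ and on an integer $q\ge1$, subject to
$$qB^2\le L,\qquad \delta^2LB\,(\ell+q/\ell)\le10^{-4}.\tag{1}$$
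The cost of a round will be of order $\varepsilon=\frac13\sqrt{B/L}$.

**The cells.** There are $L+1$ *positions* $1,\dots,L+1$. A *cell* $I$ is an interval of positions, equipped with a set of unit vectors and an amplitude $a_I>0$. Let $s$ range over the powers of two with $\ell\le s<B$, and put $\lambda_s=\min(s/\ell,B/s)^{1/4}$. There are three kinds of cells.

| Kind | Interval | Number of vectors | Amplitude |
|---|---|---|---|
| link | $\{i\}$, $i\le L$ | $1$ | $\varepsilon\sqrt\ell$ |
| block | $(js,(j+1)s]$, $0\le j<L/s$ | $\lceil\lambda_sqs\rceil$ | $\varepsilon\lambda_s\sqrt{qs}$ |
| key | $(jB,L+1]$, $0\le j\le L/B$ | $1$ | $\varepsilon$ |

Cells containing $L+1$ are *permanent*, and the others are *transient*. The vectors of all cells together form a uniformly random orthonormal family in $\mathbb R^n$, the *frame*.

**Body and its atoms.** Define shrinkage factors by $\rho_1=1$ and
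$$\rho_i-\rho_{i+1}=\delta\sum\{a_I:\ I\text{ contains exactly one of }i,\,i+1\}.$$
An *atom at position $i$* is a point $\rho_i\sum_{I\ni i}a_Ie_I$, where each $e_I$ is one of the vectors of $I$. The *wall* is
$$W=\{z:\ \|z\|\le1,\ |\langle z,e\rangle|\le\delta\text{ for every frame vector }e\}.$$
The body $K$ is the convex hull of the wall and the atoms.

If the wall attains the maximum of $\langle\theta,\cdot\rangle$ over $K$, the oracle returns the maximizer in $W$ of least norm. Otherwise it returns the first maximizing atom, in a fixed order that lists lower positions first.

**The losses.** For $1\le\kappa\le L$, put $\bar\kappa=B\lfloor\kappa/B\rfloor$, and let $u_{\bar\kappa}$ be the vector of the key $(\bar\kappa,L+1]$. The binary expansion of $\kappa-\bar\kappa$ partitions $(\bar\kappa,\kappa]$ into at most one block of each length and fewer than $\ell$ links. Call this partition $\mathcal P_\kappa$, and set
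$$g^{(\kappa)}=\sum_{I\in\mathcal P_\kappa}\frac{\varepsilon}{a_I}\sum_{e\text{ vector of }I}e\ -\ u_{\bar\kappa}.$$
By orthonormality, every atom $w$ at position $i$ satisfies
$$\langle g^{(\kappa)},w\rangle=\rho_i\varepsilon\big(\mathbf 1\{\bar\kappa<i\le\kappa\}-\mathbf 1\{i>\bar\kappa\}\big)=-\rho_i\varepsilon\,\mathbf 1\{i>\kappa\}.\tag{2}$$
The loss of round $t$ is $\langle g^{(\kappa_t)},\cdot\rangle$, where $\kappa_t=\lceil tL/T\rceil$. The comparator $x^*$ is the only atom at position $L+1$. Body and losses are rescaled by constants at the end.

### 2.2 Proof outline

**Step 1. Unseen vectors stay hidden.** Every query is nearly orthogonal to each frame vector that the learner has not seen. We prove this by deleting that vector from the instance and comparing the two runs (Lemma A.2).

**Step 2. A cell must be exhausted before it is passed.** The wall answers the queries that give the atoms a small value. On all other queries, the shrinkage outweighs the unseen vectors. So no answer goes beyond the first position whose transient cells all have an unseen vector (Lemma A.3).

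**Step 3. The learner is usually behind the losses.** A link costs one batch, whatever $p$. With $q=p$, a block of length $s$ costs at least $\lambda_ss$ batches. Taking $L\asymp N$ then keeps the learner at positions at most $\kappa_t$ in half of the rounds. By (2), each such round costs $\Omega(\varepsilon)$.

The exponents come from comparing the two kinds of transient cells. To let a loss of bounded norm penalize $s$ positions by $\varepsilon$, links need total amplitude $\varepsilon s^{3/2}$, while a block needs about $\varepsilon\sqrt{ps}$. We therefore switch from links to blocks at $\ell\approx\sqrt p$. The total amplitude is then about $\varepsilon Np^{1/4}$, and the shrinkage can absorb about $\sqrt{\tilde n}$. The weights $\lambda_s$ only serve to avoid logarithms.

### 2.3 Remarks

**A known inner ball.** The proof allows the learner to mix any point of $W$ into its plays. So the bound survives if the learner is told that $K$ contains the ball of radius $\delta$.

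**The exponent $3/2$ is optimal over long horizons.** For sequential calls, Theorem 2.1 is matched by Follow-the-Lazy-Leader below dimension $N^{3/2}$.

**Corollary 2.2.** *Let $p=1$, $N\ge2$, $\tilde n\ge CN$ and $T\ge N^{3/2}$. Consider learners that make at most $N$ calls in expectation on each instance. Their minimax regret on linear losses lies between*
$$cT\min\{N^{-1/4},\sqrt{\tilde n}/N\}\quad\text{and}\quad CT\min\{N^{-1/4},\sqrt n/N\}.$$

## 3 Lower bound for smooth losses

**Theorem 3.1.** *Let $\tilde n=n/\log(2T)\ge CT$. There is a distribution over instances in $\mathbb R^n$ with $1$-smooth convex quadratic losses on which every learner making at most $T$ sequential calls satisfies*
$$\mathbb E[\mathrm{Reg}_T]\ge c\min\{T^{3/4},\,(\tilde nT)^{1/3}\}.$$

We give every atom a vertex of one more simplex and penalize the squared norm of that component. This is the classical sparsity obstruction (Jaggi, 2013; Lan, 2013), used online by Aggarwal (2026). The learner now needs about $1/\varepsilon$ answers from beyond $\kappa_t$, where before one sufficed. The chain can therefore be shorter, which lowers its total amplitude. The proof is in Appendix B.

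## 4 OFW with batches of LMO calls

Let $h(\theta)=\max_{x\in K}\langle\theta,x\rangle$, and let $Z$ be a standard Gaussian vector. Fix $\omega>0$ with $\omega\ge\mathbb Eh(Z)$, the Gaussian width of $K$. The choice $\omega=\sqrt n$ is always valid. Set
$$M=\min(N,T),\qquad b=\lceil T/M\rceil,\qquad k=\lfloor N/M\rfloor,\qquad\sigma=1/\omega,$$
$$\gamma=\min\Big\{\frac1{10},\sqrt{\frac pN},\sigma\sqrt N\Big\},\qquad\eta=\frac1b\min\Big\{\frac k4\sqrt{\frac\gamma N},\frac1{\sqrt M}\Big\}.$$
The algorithm keeps a feasible point $x$, a possibly infeasible iterate $y$, and a query center $\theta$.

> **Algorithm 1: Batched Online Frank–Wolfe**
>
> Start with $x=y=\theta=0$. Split the rounds into $M$ consecutive phases of at most $b$ rounds. In each phase:
>
> 1. Run BATCH $k$ times.
> 2. Play $x$ throughout the phase, and let $g$ be the sum of the subgradients at $x$.
> 3. Replace $y$ by the projection of $y-\eta g$ onto the unit ball centered at $x$.
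>
> BATCH:
>
> 1. For $j=1,\dots,p$, draw independently $s_j$ uniform in $[0,\gamma]$ and $Z_j$ standard Gaussian. Query in parallel $v_j=v\big(\theta+s_j(y-x)+\sigma Z_j\big)$.
> 2. Put $z_0=x$. For $j=1,\dots,p$, let $z_j$ be the point of $\mathrm{conv}\{z_0,z_{j-1},v_j\}$ nearest to $y$.
> 3. Draw $J$ uniformly in $\{0,\dots,p-1\}$. Put $\Delta=\gamma_J(y-z_J)$, where $\gamma_j=\min\{\gamma,\sigma/\|z_j-z_0\|\}$ and $\sigma/0=\infty$.
> 4. Update $\theta\leftarrow\theta+\Delta$, $y\leftarrow y-\Delta$ and $x\leftarrow z_p$.

Processing an answer takes $O(n)$ arithmetic operations and no oracle call.

**Theorem 4.1.** *Algorithm 1 is an $(N,p)$-learner. For all $T,N,p\ge1$, and even for adaptively chosen convex losses,*
$$\mathbb E[\mathrm{Reg}_T]\le20\sqrt T+160\,T\max\big\{\sqrt{10/N},\ (pN)^{-1/4},\ \sqrt\omega\,N^{-3/4}\big\}.$$

**The potential-function proof.** Let $F(\theta)=\mathbb Eh(\theta+\sigma Z)$. For $u\in K$, define
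$$\Phi_u=F(\theta)-\langle\theta,u\rangle+\tfrac12\|y-u\|^2+\tfrac12\|y-x\|^2 .$$
Since $F\ge h$, this potential is nonnegative.

**Lemma 4.2 (Per-batch inequality).** *Suppose $d=\|y-x\|\le1$ before a batch. The batch does not increase $\|y-x\|$. The change of $\Phi_u$ does not depend on $u$, and its conditional expectation is at most*
$$\frac7N-\frac d2\sqrt{\frac\gamma N}.$$

The queries are spread along the segment on which $\theta$ is expected to move. The actual move stays within $\sigma$ of that segment, so the queries are representative of it. If the move raised the potential substantially, then the next answer $v_{J+1}$ would give a good Frank–Wolfe step. As $J$ is uniform, the whole batch would then make $p$ times as much progress in expectation, which pays for the rise. The details are in Appendix C.

## 5 Conclusion

For $T,n\gtrsim\varepsilon^{-2}$, average regret $\varepsilon$ on convex losses costs $\varepsilon^{-4}$ calls and $\min\{\varepsilon^{-4},n^{1/3}\varepsilon^{-4/3}\}$ batches, up to logarithms. Both minima can be attained together.

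Some cases are not settled here. For linear losses with $n\ll N^{3/2}$, our bounds need not match when the horizon is short or the batch size is intermediate. In particular, with one call per round, Theorem 2.1 and FTPL only place the critical dimension between $T$ and $T^{3/2}\log T$. We also have no upper bound matching Theorem 3.1 below dimension $T^{5/4}$.

## A Proofs for Section 2: linear losses

The distribution of the instance does not depend on the learner. We condition on the learner's random seed and treat it as deterministic.

### A.1 Preliminary bounds on the instance

From (1) and $\ell\le B$ we have
$$\delta^2qL\le\delta^2qLB/\ell\le10^{-4}.\tag{3}$$

**Lemma A.1.** *The following hold.*

- *(a) $\sum_{I\ni i}a_I^2\le2/3$ for every position $i$.*
- *(b) $0.9\le\rho_i\le1$ for every $i$. With (a), $K$ lies in the unit ball.*
- *(c) The frame has at most $5qLB/\ell$ vectors.*
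- *(d) $\|g^{(\kappa)}\|\le6$, and $|\langle g^{(\kappa)},z\rangle|\le\varepsilon/4$ for all $z\in W$.*

*Proof.* Summing geometric series over the block lengths gives
$$\sum_s\frac1{\lambda_s}\le13,\quad\sum_s\lambda_s^2s\le3B,\quad\sum_s\frac{\lambda_s}{\sqrt s}\le\frac7{\sqrt\ell},\quad\sum_s\sqrt s\le3\sqrt B,\quad\sum_s\lambda_s\le\frac B\ell.$$
The second bound uses $\lambda_s\le(B/s)^{1/4}$. The third and fifth use $\lambda_s\le(s/\ell)^{1/4}$. A block of length $s$ has at most $2\lambda_sqs$ vectors.

(a) The sum is at most $\varepsilon^2(\ell+3qB+L/B+1)$. Since $1\le\ell\le qB\le L/B$, this is at most $6\varepsilon^2L/B=2/3$.

(b) Adding over links, blocks and keys,
$$\sum_Ia_I\le\varepsilon L\big(\sqrt\ell+7\sqrt{q/\ell}+2\big)\le8\varepsilon L\sqrt{\ell+q/\ell}.$$
Each cell has two ends. Hence $1-\rho_{L+1}\le\frac{16}3\delta\sqrt{LB(\ell+q/\ell)}<0.1$ by (1).

(c) The count is at most $L+2L+2qL\sum_s\lambda_s\le5qLB/\ell$.

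(d) We have $\|g^{(\kappa)}\|^2\le\sum_s2/\lambda_s+1+1\le28$. The absolute values of the frame coordinates of $g^{(\kappa)}$ sum to at most $\sum_s2\sqrt{qs}+\sqrt\ell+1\le8\sqrt{qB}$. So on $W$ the loss has absolute value at most $8\delta\sqrt{qB}=24\varepsilon\delta\sqrt{qL}\le\varepsilon/4$, by (3). ∎

### A.2 Unseen vectors stay hidden

After round $t$ we *declare* the transient cells contained in $[1,\kappa_t]$ and the permanent cells containing $\kappa_t+1$. A frame vector is *revealed* once its cell is declared or it occurs in a returned atom.

The next three lemmas use only the form of the body and oracle, and the following properties.

- **(P1)** Each singleton $\{i\}$ with $i\le L$ is a transient cell.
- **(P2)** The loss of round $t$ depends only on vectors of cells declared by the end of that round.
- **(P3)** The frame has $n_0\le255qLB/\ell$ vectors.

By (1) and (3), (P3) gives $n_0\le\min\{n/2,255L^2\}$. Let $\Pi$ be the projection onto the orthogonal complement of the whole frame.

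**Lemma A.2 (The good event).** *With probability at least $0.9$, every query $\theta$ satisfies*
$$|\langle\theta,e\rangle|\le\delta\|\Pi\theta\|$$
*for every frame vector $e$ that is unrevealed when its batch is submitted.*

*Proof.* Fix a frame vector $e$. Let $\Pi_e$ be the projection onto the orthogonal complement of the other frame vectors.

*Step 1: the deleted run.* Remove the atoms that use $e$, and drop the constraint on $e$ from the wall. Run the learner on this instance, with the same tie rule, and stop just before the loss at which the cell of $e$ is declared, if there is one. By (P2), this run depends only on the other frame vectors.

Given those vectors, $e$ is uniform on the unit sphere of a space of dimension at least $n/2$. By the standard bound on spherical caps, a given query of the deleted run violates
$$|\langle\theta,e\rangle|\le\delta\|\Pi_e\theta\|/\sqrt2\tag{4}$$
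with probability at most $2\exp(-n\delta^2/8)=2(2Q)^{-30}$. There are at most $Qn_0\le255\cdot120^2Q^3$ pairs of a vector and a query. So with probability at least $0.9$, (4) holds in every deleted run. Assume that it does.

*Step 2: the wall answers agree.* Let $\theta$ satisfy (4), and let $z$ be the least-norm maximizer over the relaxed wall. That wall constrains $\Pi_ez$ only through its norm. So $\Pi_ez$ is a nonnegative multiple of $\Pi_e\theta$, and it is zero if $\Pi_e\theta=0$. By (4), $|\langle z,e\rangle|\le\delta$. Thus $z\in W$, and $z$ is also the least-norm maximizer over $W$.

*Step 3: the runs agree.* By Step 2, the two oracles answer $\theta$ identically unless the true answer is an atom using $e$. By induction, every batch submitted while $e$ is unrevealed is the same in both runs, so its queries satisfy (4). Finally, $\|\Pi_e\theta\|^2=\|\Pi\theta\|^2+\langle\theta,e\rangle^2$ and $\delta\le1$. Hence (4) gives $\|\Pi_e\theta\|\le\sqrt2\|\Pi\theta\|$, and the claim follows. ∎

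### A.3 The frontier

The *frontier* $\phi$ is the least position that lies in no fully revealed transient cell. It never decreases. By (P1), it is at least $\kappa_t+1$ after round $t$.

**Lemma A.3.** *On the good event, a batch submitted at frontier $\phi$ returns no atom at a position $j>\phi$.*

*Proof.* We use induction on the batches. Earlier atoms had positions at most $\phi$, and declared cells start at positions at most $\phi$. So a cell that starts after $\phi$ has no revealed vector.

For a query $\theta$, put $V_i=\sum_{I\ni i}a_I\max_{e\text{ vector of }I}\langle\theta,e\rangle$. The best atom at position $i$ has value $\rho_iV_i$. Fix $j>\phi$, and let $S$ be the total amplitude of the cells containing exactly one of $\phi$ and $j$. Then $\rho_\phi-\rho_j\ge\delta S$.

A cell containing $j$ but not $\phi$ starts after $\phi$, so its maximum is at most $\delta\|\Pi\theta\|$. A cell containing $\phi$ but not $j$ is transient and has an unrevealed vector, so its maximum is at least $-\delta\|\Pi\theta\|$. Therefore $V_j-V_\phi\le\delta S\|\Pi\theta\|$.

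Suppose an atom at position $j$ is returned. It beats the wall, which offers the value $\|\Pi\theta\|$. So $V_j\ge\|\Pi\theta\|$, and
$$\rho_\phi V_\phi-\rho_jV_j=(\rho_\phi-\rho_j)V_j-\rho_\phi(V_j-V_\phi)\ge\delta S\big(V_j-\|\Pi\theta\|\big)\ge0.$$
An atom at the lower position $\phi$ is thus at least as good, which contradicts the oracle's rule. ∎

Call a transient cell *exhausted* if all its vectors occur in returned atoms before it is declared. Call a position *marked* if it lies in an exhausted cell. Put $\kappa_0=0$.

**Lemma A.4 (Counting).** *On the good event:*

- *(a) If an atom at position $j$ is returned before the play of round $t$, then every position $i$ with $\kappa_{t-1}<i<j$ is marked.*
- *(b) Exhausted blocks cover at most $13Q/q$ positions.*
- *(c) Exhausted links cover at most $N$ further positions.*

*Proof.* (a) By Lemma A.3, the frontier was at least $j$ when that batch was submitted. So $i$ lay in a fully revealed transient cell. That cell was not yet declared, because $i>\kappa_{t-1}$.

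(b) An answer uses at most one vector from the blocks of length $s$. So at most $Q/(\lambda_sqs)$ of these blocks are exhausted, and they cover at most $Q/(\lambda_sq)$ positions. Sum over $s$.

(c) Let $i$ lie in an exhausted link and in no exhausted block. Consider the first batch that returns an atom at position $i$. When it is submitted, the link $\{i\}$ is undeclared, and hence so is every block containing $i$. No transient cell containing $i$ is then fully revealed, so $\phi\le i$. Lemma A.3 gives $\phi=i$. Each batch therefore accounts for at most one such position. ∎

### A.4 Proof of Theorem 2.1

*Step 1: parameters.* Let $L$ be the power of two in $[60N,120N)$, and put $H=10^{-4}/(\delta^2L)$. Then $H\asymp\tilde n/N$, and $H\ge3$ if $C$ is large enough. The second condition of (1) reads $B(\ell+q/\ell)\le H$. We use two designs.

*Links only.* Take $q=1$, and let $\ell=B$ be the largest power of two at most $\sqrt{\min(L,H/2)}$. Then (1) holds, there are no blocks, and
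$$\varepsilon\asymp\min\big(N^{-1/4},\,\tilde n^{1/4}N^{-3/4}\big).$$

*Links and blocks.* Put $X=\min(\sqrt L,H/3)$, and suppose $p\le X$. Take $q=p$. Let $\ell$ and $B$ be the largest powers of two at most $\sqrt p$ and $X/\sqrt p$, respectively. Then $\ell\le B$, $qB^2\le X^2\le L$, and $B(\ell+q/\ell)\le3X\le H$. So (1) holds, and
$$\varepsilon\asymp p^{-1/4}\sqrt{X/L}\asymp p^{-1/4}\min\big(N^{-1/4},\sqrt{\tilde n}/N\big).$$
If instead $p>X$, then $X/\sqrt p\le\sqrt X\le\sqrt{\min(L,H/2)}$, and the first design already achieves this order.

It remains to show that both designs force expected regret $\Omega(\varepsilon T)$.

*Step 2: the learner is ahead in at most half of the rounds.* Say that it is *ahead* in round $t$ if it has received an atom at a position above $\kappa_t$ before playing. On the good event, Lemma A.4 gives at most $14N$ marked positions in either design.

If $T\le L$, being ahead in round $t$ implies that all of $(\kappa_{t-1},\kappa_t]$ is marked. These intervals are disjoint and have length at least $L/(2T)$.

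If $T>L$, being ahead implies that $\kappa_t+1$ equals $L+1$ or is marked, by Lemma A.4(a) or through its own link. Each value of $\kappa_t$ occurs in at most $2T/L$ rounds.

In both cases the learner is ahead in at most $2T(14N+1)/L\le T/2$ rounds.

*Step 3: the regret.* By (2) and Lemma A.1, the comparator has loss at most $-0.9\varepsilon$, and every point of $K$ has loss at least $-\varepsilon$. A learner that is not ahead plays in the hull of $W$ and of atoms at positions at most $\kappa_t$. Its loss is then at least $-\varepsilon/4$. Hence
$$\mathrm{Reg}_T\ge\varepsilon T/4\ \text{ on the good event},\qquad\mathrm{Reg}_T\ge-\varepsilon T/10\ \text{ always}.\tag{5}$$
So $\mathbb E[\mathrm{Reg}_T]\ge\varepsilon T/5$. Dividing the body by $2$ and the loss vectors by $6$ meets the normalization of Section 1.2. ∎

### A.5 Proof of Corollary 2.2

For the lower bound, use the instance for budget $10N$. Stop the learner when it asks for more than $10N$ calls, and play $0$ afterwards. By Markov's inequality this changes the run with probability at most $0.1$. So the first bound in (5) holds for the original learner with probability at least $0.8$. The second bound holds always, and the expected regret is $\Omega(\varepsilon T)$.

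The upper bound $O(TN^{-1/4})$ is (A1). For the other one, put $\sigma=T/N$ and let $g_t$ be the loss vectors. Play $v(\Theta_t)$, where $\Theta_t\sim\mathcal N(-\sum_{s<t}g_s,\sigma^2\mathrm{Id})$.

The function $F(\theta)=\mathbb Eh(\theta+\sigma Z)$ is $1/\sigma$-smooth and satisfies $h\le F\le h+\sigma\sqrt n$. Telescoping it bounds the expected regret by $\sigma\sqrt n+T/(2\sigma)$, as in Abernethy et al. (2014). Since $T\sqrt n\ge N^2$, this is at most $2T\sqrt n/N$.

The laws of $\Theta_t$ and $\Theta_{t+1}$ are within total variation distance $1/(2\sigma)$. Following Kalai and Vempala (2005), couple them maximally and call the oracle only when $\Theta_t$ changes. This takes at most $1+N/2\le N$ calls in expectation. ∎

## B Proof of Theorem 3.1: smooth losses

For bounded $T$, the classical $\Omega(\sqrt T)$ bound for linear losses suffices. So assume that $T$ is large. Here $Q=T$.

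*Step 1: parameters.* Put
$$q=\big\lceil5000\max\{T^{1/4},(T^2/\tilde n)^{1/3}\}\big\rceil.$$
For large $T$ and $\tilde n/T$ we have $q^3\le30T$. Let $L$ be the power of two in $[60T/q,120T/q)$, so that $2q^2\le L\le T$. Take $\ell=1$, and let $B\ge2$ be the largest power of two at most $L/q^2$.

Since $q^4\ge120T$, we have $qB^2\le L^2/q^3\le L$. Also
$$\delta^2LB(1+q)\le2\delta^2L^2/q\le480\cdot120^2\,T^2/(\tilde nq^3)\le10^{-4}.$$
So (1) holds, and $1/(5q)\le\varepsilon\le1/(3q)$.

*Step 2: the instance.* Modify the instance of Section 2.1 in two ways.

- Remove the links. The partitions $\mathcal P_\kappa$ use none, and the blocks of length $1$ provide (P1).
- Add a permanent cell $[1,L+1]$ with $250q$ vectors and amplitude $1/2$.

The new cell does not affect the shrinkage. Atoms have squared norm at most $2/3+1/4<1$. Let $P$ be the projection onto the span of the new vectors, and set
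$$f_t(x)=\langle g^{(\kappa_t)},x\rangle+20\|Px\|^2.$$
Properties (P1)–(P3), identity (2) and Lemma A.1(b,d) still hold. Let $x^*$ be the average of the atoms at position $L+1$. Then
$$f_t(x^*)\le-0.9\varepsilon+20/(1000q)\le-0.8\varepsilon,$$
while $f_t\ge-\varepsilon$ on $K$.

*Step 3: counting.* Now say that the learner is ahead in round $t$ if more than $q$ of its answers so far are atoms at positions above $\kappa_t$. On the good event, Lemma A.4(a) shows that $\kappa_t+1$ is then marked, or is the position of more than $q$ answers. There are at most $13T/q+T/q$ such positions. Each serves at most $2T/L$ rounds. So the learner is ahead in at most $T/2$ rounds.

*Step 4: the other rounds.* Suppose the learner is not ahead. Let $\Lambda$ be the weight that its play $x$ puts on atoms at positions above $\kappa_t$. If $\Lambda\le1/4$, then $f_t(x)\ge-\varepsilon\Lambda-\varepsilon/4\ge-\varepsilon/2$.

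Otherwise, choose $q$ vectors of the new cell that include all those used by these atoms. Atoms have nonnegative frame coordinates, and wall points have coordinates at least $-\delta$. By (3), $q\delta\le0.01$. So the $q$ chosen coordinates of $x$ sum to at least $0.45\Lambda-q\delta\ge0.1$. By Cauchy–Schwarz, $20\|Px\|^2\ge0.2/q\ge0.6\varepsilon$. Again $f_t(x)\ge-\varepsilon/2$.

*Step 5: the regret.* A round costs at least $0.3\varepsilon$ when the learner is not ahead, and at least $-0.2\varepsilon$ always. Hence
$$\mathbb E[\mathrm{Reg}_T]\ge(0.9\cdot0.05-0.1\cdot0.2)\,\varepsilon T=\Omega(T/q).$$
On the body $K/2$, the losses $x\mapsto f_t(2x)/160$ are $1$-Lipschitz and $1$-smooth. ∎

## C Proofs for Section 4: the upper bound

The function $h$ is convex and Lipschitz, with gradient $v$ almost everywhere. Hence $\nabla F(\theta)=\mathbb Ev(\theta+\sigma Z)$.

### C.1 Proof of Lemma 4.2

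Condition on the state before the batch. Put $r_j=y-z_j$ and $D=\|r_0\|^2-\|r_p\|^2$, so that $\|r_0\|=d$.

*Step 1: the Frank–Wolfe steps.* The norms $\|r_j\|$ are nonincreasing. So $\xi_j=\langle r_j,v_{j+1}-z_j\rangle_+$ lies in $[0,1]$. Comparing $z_{j+1}$ with the point $z_j+\xi_j(v_{j+1}-z_j)$ gives $\|r_{j+1}\|^2\le\|r_j\|^2-\xi_j^2$.

Moreover, $z_j$ is the projection of $y$ onto a convex set containing $z_0$, so $\|z_j-z_0\|^2\le\|r_0\|^2-\|r_j\|^2$. Therefore
$$\sum_{j<p}\xi_j^2\le D,\qquad\|z_j-z_0\|^2\le D\quad(0\le j\le p).\tag{6}$$

*Step 2: the last term of the potential.* The new value of $y-x$ is $(1-\gamma_J)r_p+\gamma_J(z_J-z_p)$. By convexity and (6), its squared norm is at most
$$(1-\gamma_J)(d^2-D)+4\gamma_JD\le d^2-\gamma_Jd^2-D/2,$$
where we used $\gamma_J\le1/10$. This proves the first claim of the lemma.

*Step 3: the other terms.* Their change is
$$F(\theta+\Delta)-F(\theta)-\langle\Delta,y\rangle+\tfrac12\|\Delta\|^2\ \le\ F(\theta+\Delta)-F(\theta)-\langle\Delta,z_J\rangle.$$
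The left side does not involve $u$. For $J=j$, the right side equals
$$A_j=\int_0^{\gamma_j}\mathbb E_Z\big\langle r_j,\,v(\theta+sr_j+\sigma Z)-z_j\big\rangle\,ds.$$

*Step 4: change of measure.* For any function $\varphi\ge0$ and any $\|a\|\le1$, Cauchy–Schwarz gives
$$\mathbb E\varphi(Z+a)=\mathbb E\big[\varphi(Z)\,\mathrm e^{\langle a,Z\rangle-\|a\|^2/2}\big]\le\sqrt{\mathrm e\,\mathbb E\varphi(Z)^2}.$$
For $s\le\gamma_j$ we have $\|sr_j-sr_0\|=s\|z_j-z_0\|\le\sigma$. Hence
$$A_j\le\sqrt{\mathrm e}\int_0^\gamma\Big(\mathbb E_Z\big\langle r_j,\,v(\theta+sr_0+\sigma Z)-z_j\big\rangle_+^2\Big)^{1/2}ds\le\gamma\sqrt{\mathrm e\,\mathbb E[\xi_j^2\mid\mathcal F_j]}.$$
Here $\mathcal F_j$ is generated by the first $j$ queries. The last step uses Jensen's inequality and the law of query $j+1$.

The index $J$ is uniform and independent of the queries. So (6) and $\gamma^2\le p/N$ yield
$$\mathbb EA_J\le\gamma\sqrt{\frac{\mathrm e\,\mathbb ED}p}\le\frac{\mathbb ED}8+\frac{2\mathrm e\gamma^2}p\le\frac{\mathbb ED}8+\frac6N.$$

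*Step 5: conclusion.* By Steps 2–4, the expected change of $\Phi_u$ is at most
$$\frac6N-\mathbb E\Big[\frac D8+\frac{\gamma_Jd^2}2\Big].$$
Put $\mu=\max\{1,\sqrt N\|z_J-z_0\|\}$. Since $\gamma\le\sigma\sqrt N$, we have $\gamma_J\ge\gamma/\mu$. By (6), $D\ge(\mu-1)/N$. Thus
$$\frac D8+\frac{\gamma_Jd^2}2\ge\frac{\mu}{8N}+\frac{\gamma d^2}{2\mu}-\frac1{8N}\ge\frac d2\sqrt{\frac\gamma N}-\frac1{8N}.\qquad∎$$

### C.2 Proof of Theorem 4.1

The algorithm uses $kM\le N$ batches, and $x$ stays in the hull of $0$ and the answers. The projection step and Lemma 4.2 keep $\|y-x\|\le1$.

Let $d_i$ be the value of $\|y-x\|$ while phase $i$ is played. The unit ball centered at $x$ contains both $x$ and $u$, so projecting $y$ onto it does not increase $\Phi_u$. Since $\|g\|\le b$, the update at the end of the phase changes $\Phi_u$ by at most
$$-\eta\langle g,x-u\rangle-2\eta\langle g,y-x\rangle+\eta^2\|g\|^2\le-\eta\langle g,x-u\rangle+2\eta b\,d_i+\eta^2b^2.$$

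Initially $\Phi_u\le\sigma\omega+1/2=3/2$, and at the end $\Phi_u\ge0$. Let $\Gamma$ be the total change of the potential over all batches, which does not depend on $u$. By convexity of the losses, on every run,
$$\eta\,\mathrm{Reg}_T\le\tfrac32+\Gamma+2\eta b\sum_{i\le M}d_i+M\eta^2b^2.$$

Each of the $k$ batches of phase $i$ starts with $\|y-x\|\ge d_i$. Lemma 4.2 therefore gives
$$\mathbb E\Gamma\le7-\frac k2\sqrt{\frac\gamma N}\sum_{i\le M}\mathbb Ed_i.$$
The choice of $\eta$ ensures $2\eta b\le\frac k2\sqrt{\gamma/N}$ and $M\eta^2b^2\le1$. So $\mathbb E[\mathrm{Reg}_T]\le10/\eta$. Using $b\le2T/M$ and $k\ge N/(2M)$,
$$\frac{10}\eta\le\max\Big\{\frac{160T}{\sqrt{N\gamma}},\frac{20T}{\sqrt M}\Big\}\le20\sqrt T+\frac{160T}{\sqrt{N\gamma}}.$$
Substituting the value of $\gamma$ completes the proof. ∎

## D Proof of Theorem 1.1

*Upper bounds.* We have $n\ge N$, so $N^{-1/2}\le n^{1/4}N^{-3/4}$. If $n\le N^2$, apply Theorem 4.1 with $\omega=\sqrt n$. Otherwise apply (A1) with one call per batch.

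*Lower bounds.* It suffices to obtain each of the three terms of $\Psi(\tilde n)$ separately. Random signs on a segment give $\Omega(\sqrt T)$. Theorem 2.1 gives the third term. When $\tilde n\ge CN^{3/2}$ it also gives the second, which proves part 2.

For the second term in part 1, there are three cases.

- If $Q\ge T^2$, the term is at most $\sqrt T$.
- If $Q<T^2$ and $\tilde n\ge C'\sqrt Q$, for a large enough absolute constant $C'$, embed the instance of (A2) in $\mathbb R^n$.
- If $\tilde n<C'\sqrt Q$, then $Q^{-1/4}=O(\tilde n^{-1/2})=O(\tilde n^{1/4}N^{-3/4})$, because $\tilde n\ge N$. Also $Q^{-1/4}\le N^{-1/4}$. So the second term is at most a constant times the third. ∎
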